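# Fundamental Limits of Interactive Sparse Covariance Estimation via a Kraft Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse covariance estimation when $d$ features are split among $K$ agents who interact freely over a shared board. Agent $k$ observes $d_k$ features of every sample. We show that the communication cost is governed by the entropy of the split, $\mathsf H=\sum_k d_k\ln(d/d_k)$. Detecting one pair of features with correlation $\rho$ takes $\Theta(\mathsf H/\rho^2)$ bits, and the individual budgets must obey a Kraft inequality. For $s\le d-\max_kd_k$, estimating an $s$-sparse cross-covariance to Frobenius error $\varepsilon$ takes $\Theta\big(s(\mathsf H+s\ln d)/\varepsilon^2\big)$ bits. These bounds hold for every split, up to absolute constants.

The results determine how far interaction can improve on the bounds obtained from the conditional strong data processing inequality of Rahmani, Yassaee and Aref. For $K$ equal agents and $s\le d/\ln d$, it replaces a factor $\ln d$ by $\ln K$, and no further saving is possible. They also show that merging the agents into two coalitions, which gives the right order for dense matrices, loses a factor $\ln K$ for sparse ones. Our main tools are a $\chi^2$ strong data processing inequality for interactive protocols and a version of it in which the correlated coordinate is hidden.

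## 1 Introduction

In the feature-split model, several agents observe different coordinates of the same random samples. An agent can compute the covariances among its own features, but every other covariance must be paid for in communication. Rahmani, Yassaee and Aref [1] determined this price, up to logarithmic factors, for unstructured matrices.

Their lower bounds come from three arguments. A conditional strong data processing inequality (C-SDPI) handles simultaneous messages. It averages over the unknown parameter, and so charges an agent for not knowing which of its features matter. The symmetric SDPI handles two interacting agents, but uses the worst value of the parameter. Finally, many agents are handled by merging them into two coalitions.

These arguments leave a large gap when correlations are sparse. Suppose that one unknown pair of features has correlation $\rho$, and that the split is even. The C-SDPI shows that locating the pair with simultaneous messages takes $\Omega(d\ln d/\rho^2)$ bits. For interactive protocols, the symmetric SDPI gives only $\Omega(\ln d/\rho^2)$. This raises two questions:

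1. How much of the C-SDPI bound survives unrestricted interaction?
2. Is the problem with many agents harder than all of its two-coalition versions?

We answer both by finding the interactive cost for every split of the features.

### 1.1 Prior works

#### 1.1.1 Prior Works on Distributed Covariance Matrix Estimation

Hadar, Liu, Polyanskiy and Shayevitz [3] determined the interactive cost of estimating a scalar correlation. Sahasranand and Tyagi [4] used random projections to test the correlation between a vector and a scalar.

The closest work on sparse matrices is that of Tan and Han [2]. For two agents sending simultaneous messages, and $s\le d_1\wedge d_2$, they use the C-SDPI to prove $B_k=\Omega(d_ks\ln(d_1d_2/s)/\varepsilon^2)$. They give a scheme that matches this up to polylogarithmic factors in a range of parameters. In the different model where samples are split, Dagan and Shamir [5] studied the detection of a correlated pair, and Acharya et al. [6] showed that interaction helps sparse mean estimation.

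The noiseless analogue of our detection problem is set disjointness. Our scheme borrows the alternating elimination of Håstad and Wigderson [7]. Proposition 5.4 is a noisy counterpart of Pătraşcu's bound for lopsided disjointness [8]. Bounds of order $n\log K$ on a shared board are known for bitwise OR and for $K$-way intersection [9, 10]. The form of our Kraft inequality recalls Hansel's lemma on separating systems [11].

#### 1.1.2 Prior Works on Strong Data Processing Inequality

The symmetric SDPI is due to Liu, Cuff and Verdú [12] and was extended to Gaussians in [3]. There the information cost is measured under the correlated distribution. We need to measure it under independence, in the spirit of [14, 15], and we need a second moment in place of a KL divergence.

Our proofs use several earlier ideas. Lemma 3.2 is an entropic form of the noise correlation inequality of Chakrabarti and Regev [13]. Our use of an auxiliary correlation follows their "joker" method. The orthogonality in Proposition 5.3 is a cut-and-paste argument [14]. Stopping a party that has revealed too much is related to the information odometer [16]. Revealing random coordinates to control a variance is the pinning method of [17, 18].

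### 1.2 Main Contributions

- We prove a $\chi^2$ SDPI for interactive protocols on Gaussian data (Theorem 3.1). Hiding the correlated coordinate among $n$ candidates gains a further factor of order $1/n$ (Theorem 3.4). Neither bound depends on the number of samples or rounds.
- We show that the budgets $B_k$ of any test for a correlated pair satisfy
$$\sum_k\exp\big(-C(\rho^2B_k\vee1)/d_k\big)\le1.$$
- We construct a scheme for sub-Gaussian data that attains this condition up to constants once each budget exceeds $\rho^{-2}\ln(ed)$.
- We deduce the interactive cost of sparse cross-covariance estimation for every split, with no logarithmic gap (Corollary 4.4).

### 1.3 Paper Structure

Section 2 collects known facts, and Section 3 proves the two data processing inequalities. Section 4 states the problem and the results. The lower bounds are proved in Section 5 and the scheme is analyzed in Section 6. Section 7 concludes. Appendix A contains two technical steps of the lower bound.

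### 1.4 Notations

Information is measured in nats. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum.

The standard Gaussian measure, in any dimension, is $\gamma$. Integrals, inner products and norms of functions are taken with respect to $\gamma$. A *density* is a function $f\ge0$ with $\int f=1$, and $D(f)=\int f\ln f$.

## 2 Preliminaries

### 2.1 Gaussian Inequalities

Two standard Gaussian vectors are *$r$-correlated* if they are jointly Gaussian with cross-covariance $r\mathbf I$. For such a pair $(X,Y)$, put $\mathsf T_rg(x)=\mathbb E[g(Y)\mid X=x]$. The operator $\mathsf T_r$ is self-adjoint and multiplies Hermite polynomials of degree $n$ by $r^n$.

**Lemma 2.1** (Nelson [19]). *If $1<p\le q$ and $r^2\le(p-1)/(q-1)$, then $\|\mathsf T_rg\|_q\le\|g\|_p$. In particular, $\langle f,\mathsf T_rg\rangle\le\|f\|_{4/3}\|g\|_{4/3}$ for $|r|\le1/3$.*

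**Lemma 2.2** (Talagrand [20]). *For every density $f$ with $D(f)<\infty$, there is a map $\Phi$ that pushes $\gamma$ to $f\gamma$ and satisfies $\int|\Phi(x)-x|^2\le2D(f)$.*

### 2.2 Interactive Protocols

The board initially contains shared randomness. Its contents determine whether the protocol has ended and, if not, who writes the next bit. That bit may depend on the board and on the writer's data and private randomness. The output is a function of the final board $\Pi$. Protocols must end almost surely under every distribution considered.

The probability of a board, given the inputs, is a product of one factor per agent. Hence independent inputs remain independent given the board, and the posterior of an input changes only when its owner writes. For independent inputs, the chain rule also shows that the information in $\Pi$ about one agent's input is at most the expected number of bits that agent writes.

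**Lemma 2.3** ([3, Eq. (10)]). *Let two agents hold $\rho$-correlated vectors $X,Y$, and let $P^\rho_\Pi$ be the law of the board. Then*
$$D_{\rm KL}(P^\rho_\Pi\|P^0_\Pi)\le\rho^2I(\Pi;X,Y),$$
*where the mutual information is computed under correlation $\rho$.*

## 3 Chi-Square Strong Data Processing Inequalities

### 3.1 A Known Correlated Pair

**Theorem 3.1.** *Let $0<r\le1/21$, and let $(f,g)$ be a random pair of densities on $\mathbb R^m$ with $\mathbb E\langle f,\mathsf T_{4r}g\rangle\le1$. Then*
$$\mathbb E\int f\,(\mathsf T_rg)^2\le5\big(\mathbb E\|f\|_2^2\cdot\mathbb E\|g\|_2^2\big)^{72r^2}.$$

To interpret this, run a protocol on independent $X,Y$, and let $f,g$ be their posterior densities. Then $\langle f,\mathsf T_{4r}g\rangle$ is a likelihood ratio of the board, so the hypothesis holds. The left side is $1+\chi^2(P^r_{X\Pi}\|P^0_{X\Pi})$. Thus the order-two Rényi divergence of an agent's view is at most $\ln5$ plus $72r^2$ times the order-two information revealed under independence.

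The proof uses two lemmas. For densities $f,g\in L^2(\gamma)$, write
$$L(r)=\langle f,\mathsf T_rg\rangle,\qquad\Lambda=\|f\|_2\|g\|_2\ge1.$$

**Lemma 3.2.** *For $0<r<1$,*
$$\ln L(r)+\ln L(-r)\ge-\frac{4r^2}{1-r^2}\big(D(f)+D(g)\big).$$

*Proof.* The density of an $r$-correlated pair with respect to $\gamma\otimes\gamma$ is
$$p_r(x,y)=(1-r^2)^{-m/2}\exp\frac{2r\langle x,y\rangle-r^2(|x|^2+|y|^2)}{2(1-r^2)}.$$
Let $\Phi,\Psi$ be the maps of Lemma 2.2 for $f,g$. Take $r$-correlated $\Gamma,\Gamma'$, and put $X=\Phi(\Gamma)$ and $Y=\Psi(\Gamma')$. The Donsker–Varadhan inequality and data processing give
$$\ln L(r)\ge\mathbb E\ln p_r(X,Y)-I(X;Y),\qquad I(X;Y)\le-\tfrac m2\ln(1-r^2).$$
Therefore
$$(1-r^2)\ln L(r)\ge r\langle\Phi,\mathsf T_r\Psi\rangle-\tfrac{r^2}2\big(\|\Phi\|_2^2+\|\Psi\|_2^2\big).$$

Add the same inequality for $-r$. With $\mathsf S=(\mathsf T_r-\mathsf T_{-r})/(2r)$, the right sides sum to
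$$r^2\big(2\langle\Phi,\mathsf S\Psi\rangle-\|\Phi\|_2^2-\|\Psi\|_2^2\big).$$
The operator $\mathsf S$ is a self-adjoint contraction that fixes linear functions. Writing $\Phi=\mathrm{id}+U$ and $\Psi=\mathrm{id}+V$, the expression in parentheses equals
$$2\langle U,\mathsf SV\rangle-\|U\|_2^2-\|V\|_2^2\ge-2\big(\|U\|_2^2+\|V\|_2^2\big)\ge-4\big(D(f)+D(g)\big).\qquad\square$$

**Lemma 3.3.** *For $0<r\le1/8$, we have $L(r)^4\le(1\vee L(4r))\,\Lambda^{144r^2}$.*

*Proof.* It suffices to prove
$$(1\vee L(r))^2\le(1\vee L(2r))\,\Lambda^{24r^2}\qquad(0<r\le1/4)\tag{1}$$
and apply it at $r$ and $2r$. We may assume $L(r)\ge1$.

Write $X=\sqrt r\,W+\sqrt{1-r}\,X'$ and $Y=\sqrt r\,W+\sqrt{1-r}\,Y'$, with $W,X',Y'$ independent standard Gaussians. Tilt their joint law by $f(X)g(Y)/L(r)$, and denote the tilted expectation by $\widetilde{\mathbb E}$. Under the tilted law, $X'$ and $Y'$ are independent given $W$, with densities that we call $f_W$ and $g_W$.

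Put $\delta=r/(1-r)$. Giving $X',Y'$ correlation $\pm\delta$ gives $X,Y$ correlation $r\pm r$. Hence
$$L(r\pm r)=L(r)\,\widetilde{\mathbb E}\langle f_W,\mathsf T_{\pm\delta}g_W\rangle.$$
We have $L(0)=1$ and $4\delta^2/(1-\delta^2)\le8r^2$. Jensen's inequality and Lemma 3.2 now give
$$\ln L(2r)-2\ln L(r)\ge-8r^2\,\widetilde{\mathbb E}\big[D(f_W)+D(g_W)\big].$$
By the chain rule, Jensen's inequality and Lemma 2.1,
$$\widetilde{\mathbb E}\big[D(f_W)+D(g_W)\big]\le\widetilde{\mathbb E}\ln\frac{f(X)g(Y)}{L(r)}\le2\ln\frac{\langle f^{3/2},\mathsf T_rg^{3/2}\rangle}{L(r)^{3/2}}\le3\ln\Lambda.$$
This proves (1). $\square$

*Proof of Theorem 3.1.* We may assume that the right side is finite. Put $\theta=144r^2\le1/3$. For $z\ge1$, let $p(z)=\int f\,\mathbf 1\{\mathsf T_rg>z\}$. When $p(z)>0$, apply Lemma 3.3 to $f\,\mathbf 1\{\mathsf T_rg>z\}/p(z)$ and $g$. This gives
$$z^4\le\frac{1+L(4r)}{p(z)}\Big(\frac\Lambda{p(z)}\Big)^\theta.$$
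Thus $p(z)\le z^{-3}(1+L(4r))^{1/(1+\theta)}\Lambda^{\theta/(1+\theta)}$. By Hölder's inequality, $\mathbb Ep(z)\le2z^{-3}(\mathbb E\Lambda)^\theta$. Therefore
$$\mathbb E\int f(\mathsf T_rg)^2\le1+\int_1^\infty2z\,\mathbb Ep(z)\,dz\le5(\mathbb E\Lambda)^\theta.$$
Cauchy–Schwarz completes the proof. $\square$

### 3.2 A Hidden Correlated Pair

Let Alice hold $X=(X_1,\dots,X_{3h})$ and Bob hold $Y=(Y_1,\dots,Y_{3h})$, where each entry is a standard Gaussian vector in $\mathbb R^m$. Under $P^0$ all entries are independent. Under $\bar P$, the pair $(X_J,Y_J)$ is $r$-correlated for one uniformly random index $J$.

Fix a protocol of bounded length. For $j\notin S$, let $f_j^S$ be the density of $X_j$ given $(\Pi,X_S)$ under $P^0$. Define $g_j^S$ in the same way for Bob.

**Theorem 3.4.** *Let $0<r\le1/21$. Suppose that $\mathbb E_0\|f_j^S\|_2^2\le\Lambda_1$ and $\mathbb E_0\|g_j^S\|_2^2\le\Lambda_2$ whenever $|S|\le h$ and $j\notin S$. Then*
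$$\chi^2(\bar P_{X\Pi}\|P^0_{X\Pi})\le\frac{40}h(\Lambda_1\Lambda_2)^{72r^2}.$$

*Proof.* Partition the indices uniformly at random into sets $S,S',U$ of size $h$. Choosing $J$ uniformly in $U$ leaves $\bar P$ unchanged. All expectations below are under $P^0$ and the random partition.

Let $\mathcal F_t$ be generated by the partition, $X_S$, $Y_{S'}$ and the board at time $t\le T$. Using the posteriors at time $t$, define
$$u_{j,t}=\mathsf T_rg^{S'}_{j,t}(X_j)\quad(j\notin S'),\qquad v_{j,t}=\mathsf T_rf^S_{j,t}(Y_j)\quad(j\notin S).$$
The process $u_{j,t}$ is a martingale for $\mathcal F_t\vee\sigma(X)$, starts at $1$, and moves only when Bob writes. The symmetric statement holds for $v_{j,t}$. Theorem 3.1, applied to $(f_j^\emptyset,g_j^{S'})$ and $(g_j^\emptyset,f_j^S)$, bounds their final second moments by $M=5(\Lambda_1\Lambda_2)^{72r^2}$.

Let $\bar u_t,\bar v_t$ be the averages over $j\in U$. Then $\bar u_T$ is the likelihood ratio of $\bar P$ to $P^0$ on $\mathcal F_T\vee\sigma(X)$. It therefore suffices to show that $\operatorname{Var}\bar u_T\le8M/h$.

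Both averages have the same projection on $\mathcal F_t$:
$$\bar L_t:=\mathbb E[\bar u_t\mid\mathcal F_t]=\mathbb E[\bar v_t\mid\mathcal F_t]=\frac1h\sum_{j\in U}\langle f^S_{j,t},\mathsf T_rg^{S'}_{j,t}\rangle.$$
Write $\Delta$ for a one-step increment. When Bob writes, the posterior of $X$ is unchanged, so $\mathbb E[\Delta\bar u_t\mid\mathcal F_t]=\Delta\bar L_t$ and $\Delta\bar v_t=0$. When Alice writes, the roles are exchanged. Summing squared increments gives
$$\operatorname{Var}\bar u_T+\operatorname{Var}\bar v_T=\operatorname{Var}\bar L_T+\sum_t\mathbb E\big[\operatorname{Var}(\Delta\bar u_t\mid\mathcal F_t)+\operatorname{Var}(\Delta\bar v_t\mid\mathcal F_t)\big].\tag{2}$$

The average of $\Delta u_{j,t}$ over $j\in S$ is $\mathcal F_t$-measurable, so it may be used to predict $\Delta\bar u_t$. Given $(S',X,Y,\Pi)$, the numbers $\Delta u_{j,t}$ are fixed and $(S,U)$ is a uniform bisection of $2h$ indices. The signs $\epsilon_j$ of such a bisection have pairwise correlation $-1/(2h-1)$. Hence $\mathbb E(\sum\epsilon_ja_j)^2\le2\sum a_j^2$ for all real $a_j$, and
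$$\mathbb E\operatorname{Var}(\Delta\bar u_t\mid\mathcal F_t)\le\frac2{h^2}\,\mathbb E\sum_{j\notin S'}(\Delta u_{j,t})^2.$$
The sum over $t$ is at most $4M/h$, and the same holds for $v$. Since $\operatorname{Var}\bar L_T\le\operatorname{Var}\bar v_T$, identity (2) gives the claim. $\square$

## 4 Application: Interactive Sparse Covariance Estimation

### 4.1 Problem formulation

There are $K\ge2$ agents and $m$ i.i.d. samples of $\mathbf Z\in\mathbb R^d$. Agent $k$ sees $d_k\ge1$ of the features, and these feature sets partition $[d]$. The $m$ values of one feature form a *row*. A protocol may use any finite $m$. Put
$$\mathsf H=\sum_{k=1}^Kd_k\ln\frac d{d_k},\qquad\bar d=d-\max_kd_k,\qquad\lambda=\ln(ed).$$
A *cross pair* is an unordered pair of features held by different agents. Let $\mathbf A$ be the array of covariances of the cross pairs, with Euclidean norm $\|\mathbf A\|_{\sf F}$. For $K=2$, this is the cross-covariance matrix of [1, 2].

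**Detection.** Under $P_0$, $\mathbf Z\sim\mathcal N(0,\mathbf I)$. For a cross pair $\{i,j\}$, the Gaussian law $P_{ij}$ differs only in that features $i,j$ have correlation $\rho\in(0,1]$. A *test* accepts with probability at least $2/3$ under $P_0$, and rejects with probability at least $2/3$ under every $P_{ij}$.

**Estimation.** Let $\mathcal P_s$ consist of the laws for which $\mathbf A$ has at most $s$ nonzero entries and
$$\mathbb Ee^{\langle u,\mathbf Z-\mathbb E\mathbf Z\rangle}\le e^{\sigma^2|u|^2/2}\quad\text{for all }u.$$
The cost of a protocol is the supremum over $\mathcal P_s$ of its expected number of bits. Let $B^\star(s,\varepsilon)$ be the infimum of the costs of protocols with $\mathbb E\|\widehat{\mathbf A}-\mathbf A\|_{\sf F}\le\varepsilon$ throughout $\mathcal P_s$.

### 4.2 Minimax Lower Bounds

**Theorem 4.1** (Kraft inequality). *In any test, let $B_k$ be the expected number of bits written by agent $k$ under $P_0$. Then*
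$$\sum_{k=1}^K\exp\Big(-C\,\frac{\rho^2B_k\vee1}{d_k}\Big)\le1\qquad\text{and}\qquad\sum_{k=1}^KB_k\ge\frac{c\,\mathsf H}{\rho^2}.$$

**Theorem 4.2.** *If $1\le s\le\bar d$ and $\varepsilon\le c\sigma^2\sqrt s$, then*
$$B^\star(s,\varepsilon)\ge c\,\frac{\sigma^4s}{\varepsilon^2}(\mathsf H+s\ln d).$$

### 4.3 Achievability of the Minimax Lower Bounds

**Theorem 4.3.** *Let $0<\rho\le1$, and let $q_1,\dots,q_K>0$ satisfy $\sum_kq_k\le1$. There is a protocol such that, for every $s$ and every law in $\mathcal P_s$,*
$$\mathbb E\|\widehat{\mathbf A}-\mathbf A\|_{\sf F}^2\le C\sigma^4(s+1)\rho^2.$$
*If $s_k$ nonzero entries of $\mathbf A$ involve agent $k$, the expected number of bits it writes is at most*
$$C\rho^{-2}\big(d_k\ln(1/q_k)+s_k\lambda+1\big).$$

Running this protocol with a small multiple of $\rho$ and thresholding $\|\widehat{\mathbf A}\|_{\sf F}$ gives a test. Note also that $\mathsf H\ge\ln d$ and $\mathsf H\ge(K-1)\ln2\ge K/3$. Taking $q_k=d_k/d$ gives the first two parts below, and taking $q_k=e^{-\rho^2B_k/d_k}$ gives the third.

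**Corollary 4.4.** *For every split:*

1. *The least expected communication of a test is $\Theta(\mathsf H/\rho^2)$.*
2. *In the range of Theorem 4.2, $B^\star(s,\varepsilon)=\Theta\big(\sigma^4s(\mathsf H+s\ln d)/\varepsilon^2\big)$.*
3. *Let $B_k\ge\lambda/\rho^2$ be budgets to be met in expectation under every hypothesis. A test with these budgets exists only if $\sum_ke^{-C\rho^2B_k/d_k}\le1$. A test with budgets $CB_k$ exists if $\sum_ke^{-\rho^2B_k/d_k}\le1$.*

*Remark 4.5.* Take $\sigma=1$ and $s\le d/\ln d$ in the range of Theorem 4.2. Two equal agents need $\Theta(sd/\varepsilon^2)$ bits, a factor $\ln d$ below the simultaneous lower bound of [2]. With $K$ equal agents, the cost is $\Theta(sd\ln K/\varepsilon^2)$. Every split into two coalitions has $\mathsf H\le d\ln2$, so merging the agents cannot reveal the factor $\ln K$.

## 5 Proof of Lower Bounds via the Chi-Square SDPI

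### 5.1 Stopping the Agents

Repeating a test a constant number of times reduces its errors below a small absolute constant $\alpha$, which we fix later. By Appendix A.1, we may also assume that it has a fixed length $T$ and that its bits are independent fair coins under $P_0$. This second change does not increase the information revealed about any set of rows. Let $Q$ be the law of the board under $P_0$. In Sections 5.1–5.4, mutual information is computed under $P_0$.

We designate some rows of an agent as its *input*, and treat its other rows as private randomness. Let $f_t(x)$ be the product, over the agent's turns up to time $t$, of twice the conditional probability of the bit written, given input $x$ and the preceding board. Then $f_t$ is the posterior density of the input under $P_0$. For each $x$, it is a $Q$-martingale that moves only when this agent writes, and $f_t\le2f_{t-1}$. Given the inputs, the density of the board with respect to $Q$ is the product of the agents' factors $f_T$.

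**Lemma 5.1.** *Let $b>1$, and let $I$ be the mutual information between an agent's input and the board. There are nonnegative $Q$-martingales $F_t(x)$, starting at $1$ and moving only when this agent writes, and an event $\mathcal S$ determined by the board and this input, with the following properties. The function $F=F_T$ equals $f_T$ outside $\mathcal S$, and*
$$F\le2e^b,\qquad\int F\le4,\qquad P_0(\mathcal S)=\mathbb E_Q\int F\mathbf 1_{\mathcal S}\le\frac{2I}{b-1}.$$

The proof is in Appendix A.2. We call $F$ a *stopped factor*. It describes an agent who, from a certain time on, writes fair coins without announcing the change.

The martingales of distinct agents never move together, so their product is a martingale. Thus, for any set of agents and any fixed inputs,
$$\mathbb E_Q\prod_kF_k(x_k)=1.\tag{3}$$
Replacing factors by stopped factors therefore gives another probability law. It agrees with the original law outside the stopping events. In particular, an event that contains all the relevant stopping events has the same probability under both.

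For $n\ge2$, put
$$b(n)=1+\frac{\ln n}{441\rho^2},\qquad C_0=40e^{441}.$$

**Lemma 5.2.** *Let $F,G\le2e^{b(n)}$ be stopped factors of distinct agents, each integrated down to one row. Then $\mathbb E_Q\int F(\mathsf T_\rho G)^2\le C_0n$.*

*Proof.* Write $b=b(n)$. If $\rho>1/21$, then (3) bounds the left side by $2e^b\le2e^{441\rho^2b}\le C_0n$.

Otherwise, let $\mathbb E^*$ be expectation under the probability law $(\int F)(\int G)\,Q$. Put $f=F/\int F$ and $g=G/\int G$. By (3), $\mathbb E^*\langle f,\mathsf T_{4\rho}g\rangle\le1$ and
$$\mathbb E^*\|f\|_2^2\le\mathbb E^*\|f\|_\infty\le2e^b\,\mathbb E_Q\!\int G=2e^b.\tag{4}$$
The same holds for $g$. Since $\int G\le4$, Theorem 3.1 gives
$$\mathbb E_Q\int F(\mathsf T_\rho G)^2\le4\,\mathbb E^*\!\int f(\mathsf T_\rho g)^2\le20(2e^b)^{144\rho^2}\le C_0n.\qquad\square$$

### 5.2 Many Agents That Reveal Little

**Proposition 5.3.** *Suppose that each of $n\ge2$ distinct agents has a row whose mutual information with $\Pi$ is at most $\beta/\rho^2$. Then $\beta\ge c\ln n$.*

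*Proof.* Take these rows as inputs and stop each agent at level $b(n)$. Let $\mathcal E_k$ be the union of $\mathcal S_k$ and the event that the test rejects. Let $\widetilde P_k$ be the law of $(\Pi,x_k)$ with density $F_k$ with respect to $Q\otimes\gamma$. Then
$$\widetilde P_k(\mathcal E_k)=P_0(\mathcal E_k)\le\delta:=\alpha+\frac{882\beta}{\ln n}.$$

For $k\ne l$, let $\widetilde P_{kl}$ have density $F_k(x_k)F_l(x_l)$ with respect to $Q$ times the law of a $\rho$-correlated pair. Outside $\mathcal S_k\cup\mathcal S_l$, it agrees with the alternative that correlates these two rows. Hence
$$\widetilde P_{kl}(\mathcal E_k)+\widetilde P_{kl}(\mathcal E_l)\ge1-\alpha\ge\tfrac12.$$
Averaging over pairs, we find an agent $k$ such that
$$\frac14\le\frac1{n-1}\sum_{l\ne k}\widetilde P_{kl}(\mathcal E_k)=\widetilde{\mathbb E}_k[\mathbf 1_{\mathcal E_k}R],\qquad R=\frac1{n-1}\sum_{l\ne k}\mathsf T_\rho F_l(x_k).$$

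Let $k,l,l'$ be distinct. Integrate (3), taking $x_l,x_{l'}$ to be conditionally independent $\rho$-correlated copies of $x_k$. This gives
$$\widetilde{\mathbb E}_k\big[\mathsf T_\rho F_l(x_k)\,\mathsf T_\rho F_{l'}(x_k)\big]=1.$$
The diagonal terms are bounded by Lemma 5.2, so $\widetilde{\mathbb E}_kR^2\le1+2C_0$. Cauchy–Schwarz yields $\delta\ge1/(16(1+2C_0))$. For small enough $\alpha$, the claim follows. $\square$

### 5.3 Two Unequal Agents

**Proposition 5.4.** *There is an absolute constant $h_0$ such that the following holds for integers $h\ge h_0$. Suppose that Alice has a row $\xi$ with $I(\xi;\Pi)\le\beta/\rho^2$. Suppose that another agent, Bob, has rows $Y=(Y_1,\dots,Y_{3h})$ with $I(Y;\Pi)\le h^{-3}/\rho^2$. Then $\beta\ge c\ln h$.*

*Proof.* Stop Alice at level $b=b(h)$ and Bob at level $b'=1+1/(h\rho^2)$. For large $h$, we have $b'\le b$. Call the stopped factors $F(\xi),G(Y)$ and the stopping events $\mathcal S_1,\mathcal S_2$. Then $P_0(\mathcal S_2)\le2h^{-2}$. The stopped factors define a two-party protocol, in which Alice also simulates the remaining agents.

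Let $\widetilde P_0$ be its law on independent inputs, and $\widetilde P_j$ its law when $\xi,Y_j$ are $\rho$-correlated. Let $\mathcal E$ be the union of $\mathcal S_1$ and rejection. This event is determined by $(\xi,\Pi)$, and
$$P_0(\mathcal E)\vee\widetilde P_0(\mathcal E)\le P_0(\mathcal E\cup\mathcal S_2)\le\delta:=\alpha+\frac{882\beta}{\ln h}+\frac2{h^2}.$$
By Cauchy–Schwarz and Lemma 5.2,
$$\widetilde P_j(\mathcal S_2)=\mathbb E_Q\int\mathbf 1_{\mathcal S_2}G(y)\,\mathsf T_\rho F(y_j)\le\sqrt{2C_0/h}.$$
Since $\widetilde P_j(\mathcal E\cup\mathcal S_2)\ge1-\alpha$, for large $h$ we have
$$\widetilde P_j(\mathcal E)\ge\tfrac12\quad\text{for every }j.\tag{5}$$
It remains to bound $\delta$ below by a constant that does not depend on $\alpha$.

*Case I: $\rho^2>1/(1323h)$.* Here $G\le2e^{1324}$. Thus $\widetilde P_j(\mathcal E)\le2e^{1324}P_0(\mathcal E)$, and (5) gives the bound.

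*Case II: $\rho^2\le1/(1323h)$.* Represent Alice's row as $\xi=(3h)^{-1/2}\sum_jX_j$, with independent Gaussian rows $X_j$. Giving $X_j,Y_j$ correlation $r=\rho\sqrt{3h}\le1/21$ produces $\widetilde P_j$. We apply Theorem 3.4 to the stopped protocol. Expectations below are under $\widetilde P_0$.

Let $f=F/\int F$ and $g=G/\int G$. As in (4), $\mathbb E\|f\|_\infty\le2e^b$ and $\mathbb E\|g\|_\infty\le2e^{b'}$. Conditioning on a set $S$ of rows divides a posterior density by its marginal at the observed rows. Given the board, the reciprocal of this marginal has expectation at most $1$. The same bounds on expected suprema therefore hold after conditioning. In particular, we may take $\Lambda_2=2e^{b'}$.

Given $(\Pi,X_S)$, the density of Alice's remaining rows is a function $\varphi$ of their normalized sum, and $\mathbb E\|\varphi\|_\infty\le2e^b$. Thus $f_j^S=\mathsf T_{\sqrt\eta}\,\varphi$, where $\eta=1/(3h-|S|)\le1/(2h)$. Lemma 2.1 and $\int\varphi=1$ give
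$$\|f_j^S\|_2^2\le\|\varphi\|_{1+\eta}^2\le\|\varphi\|_\infty^{1/h}.$$
By Jensen's inequality, we may take $\Lambda_1=(2e^b)^{1/h}$.

Since $72r^2=216h\rho^2\le1/6$, these values give $(\Lambda_1\Lambda_2)^{72r^2}\le e^{217}\sqrt h$. For large $h$, the divergence in Theorem 3.4 is therefore at most $1$. By (5) and Cauchy–Schwarz, $1/2\le\sqrt{2\delta}$.

In both cases, taking $\alpha$ small and $h_0$ large gives $\beta\ge c\ln h$. $\square$

### 5.4 Proof of Theorem 4.1

Put $\beta_k=\rho^2B_k/d_k$, and order the agents so that $\beta_1\le\dots\le\beta_K$. The rows are independent under $P_0$, so their mutual informations with $\Pi$ sum to at most their joint information. Hence agent $k$ has a row with information at most $\beta_k/\rho^2$. Proposition 5.3 gives
$$\beta_n\ge c\ln n\qquad(2\le n\le K).\tag{6}$$

Let $x=(\beta_1\vee d_1^{-1})\wedge1$ and $h=\lfloor(6x)^{-1/4}\rfloor$. We claim that
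$$\beta_2\ge c\ln(1/x).\tag{7}$$
If $h<h_0$, then $x$ is bounded below and (7) follows from (6). Otherwise $d_1\ge6h^4$, and agent 1 has at least $d_1/(6h)$ disjoint groups of $3h$ rows. One group has information at most $6h\beta_1/\rho^2\le h^{-3}/\rho^2$. Proposition 5.4, with agent 1 as Bob, gives (7).

By (6) and (7), for a large constant $C$ we have $C\beta_n\ge3\ln n+\ln(1/x)$ for all $n\ge2$. Therefore
$$\sum_{n\ge2}e^{-C\beta_n}\le x\sum_{n\ge2}n^{-3}\le\frac x2\le1-e^{-x}.\tag{8}$$
This proves the Kraft inequality.

Gibbs' inequality says that $\sum_kd_ky_k\ge\mathsf H$ whenever $\sum_ke^{-y_k}\le1$. Applied to (8), it gives $\mathsf H\le1+C\rho^2\sum_kB_k$. The additive $1$ can be absorbed, since $\rho^2\sum_kB_k\ge\beta_2\ge c$. $\square$

### 5.5 Proof of Theorem 4.2

By scaling, take $\sigma^2=2$. Fix an estimator of cost $B$, and put $\rho=40\varepsilon/\sqrt s$. By assumption, $\rho$ is at most a small constant. For a matching $M$ of at most $s$ cross pairs, let $P_M\in\mathcal P_s$ be the centered Gaussian law with unit variances, correlation $\rho$ on $M$, and no other correlations.

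**Step 1: $B\ge cs\lambda/\rho^2$.** Divide the agents into two coalitions holding $n_1\ge\bar d/3$ and $n_2\ge d/3$ features. If some agent holds at least $d/3$ features, take the largest agent as the second coalition. Otherwise, a greedy division works.

Put $s'=\lceil s/3\rceil\le n_1\wedge n_2$. Let $V$ be a uniformly random injection from $s'$ fixed features of the first coalition into the features of the second, viewed as a matching. Given $V$, the unmatched rows act as private randomness. Lemma 2.3 bounds the divergence of the board from its null law by $\rho^2B$. Hence $I(V;\Pi)\le\rho^2B$.

Estimate $V(i)$ by the feature $j$ of the second coalition that maximizes $\widehat A_{ij}$. Each mistake contributes at least $\rho^2/2$ to the squared error. By Markov's inequality, more than $s'/2$ values are correct with probability at least $1/2$. A fixed guess achieves this with probability at most
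$$\frac{2^{s'}n_2^{s'/2}}{(n_2/e)^{s'}}=\Big(\frac{2e}{\sqrt{n_2}}\Big)^{s'}.$$
Fano's inequality gives $I(V;\Pi)\ge\frac{s'}2\ln\frac{\sqrt{n_2}}{2e}-\ln2$. This is at least $cs\lambda$ once $d$ exceeds an absolute constant.

For bounded $d$, thresholding $\|\widehat{\mathbf A}\|_{\sf F}$ at $\rho\sqrt{s'}/2$ distinguishes $P_0$ from one fixed $P_V$, with both errors below $1/4$. Lemma 2.3 and Pinsker's inequality give $\rho^2B\ge1/2$, which suffices.

**Step 2: hiding one pair among decoys.** The estimator may ignore a small fraction of the correlated pairs. We choose decoys so that it cannot ignore any particular pair.

Let $\widehat M=\{e:|\widehat A_e|>\rho/2\}$. For a list of cross pairs, let $M(\cdot)$ be the matching formed by those members that share no feature with another member. Define a loss $\phi(e_1;e_2,\dots,e_s)$ as follows. It is zero if $e_1$ meets one of $e_2,\dots,e_s$. Otherwise, it is the probability under $P_{M(e_1,\dots,e_s)}$ that $e_1\notin\widehat M$ or $|\widehat M|>2s$.

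Draw $e_1,\dots,e_s$ independently from any distribution, and write $M=M(e_1,\dots,e_s)$. By exchangeability,
$$\mathbb E\phi\le\mathbb E\frac{|M\setminus\widehat M|}s+\mathbb P(|\widehat M|>2s)\le\frac{2\varepsilon}{\rho\sqrt s}+\frac{2\varepsilon}{\rho\sqrt s}=\frac1{10}.$$
Here we used $y\le\sqrt y$ on $[0,1]$, and that each missed or false pair contributes at least $\rho^2/4$ to the squared error. The minimax theorem for finite games now gives one distribution on $(e_2,\dots,e_s)$ with $\mathbb E\phi\le1/10$ for every $e_1$.

**Step 3: building a test.** Draw the decoys using shared randomness. Overwrite the rows they touch with publicly generated rows from $P_{M(e_2,\dots,e_s)}$, and run the estimator. Let $W$ contain the overwritten features and, if $|\widehat M|\le2s$, the endpoints of $\widehat M$. Then $|W|\le6s$. Under each $P_{ij}$, the set $W$ meets $\{i,j\}$ with probability at least $9/10$.

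For each feature in $W$, its owner writes the signs of $C\lambda/\rho^2$ fresh, unmodified samples. Each agent compares these with its own signs. The sign correlation is $\frac2\pi\arcsin\rho$ for the planted pair and zero for other cross pairs. By Hoeffding's inequality and a union bound, one further bit per agent decides, with error at most $1/10$, whether $W$ meets a planted pair.

This is a test, so Theorem 4.1 gives
$$B+Cs\lambda/\rho^2+K\ge c\,\mathsf H/\rho^2.$$
The term $K\le3\mathsf H$ is absorbed because $\rho$ is small. Combining this with Step 1 proves the theorem. $\square$

## 6 Achievable Scheme: Proof of Theorem 4.3

Take $\sigma=1$. Replacing pairs of samples by their differences divided by $\sqrt2$, we may assume $\mathbb E\mathbf Z=0$. Let agent 1 have the largest $q_k$, and put $\ell_k=\ln(e/q_k)$. The scheme first screens the features, aiming to keep one endpoint of each significant pair. It then estimates the covariances of the features kept.

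**Broadcasting a projection.** Let $u$ be a unit vector supported on one agent's features. For $N$ fresh samples, the agent rounds $\langle u,\mathbf Z\rangle$ without bias to a neighboring integer $W$, and writes $W$ in signed unary. This takes $O(N)$ expected bits.

The owner of a feature $j$ computes the average $\hat\theta$ of $WZ_j$, whose mean is $\theta=\mathbb E[\langle u,\mathbf Z\rangle Z_j]$. The summands have bounded sub-exponential norm. Bernstein's inequality [21, Theorem 2.8.1] and the usual moment bounds give a constant $C_1\ge1$ such that, for $1\le y\le N$,
$$\mathbb P\big(|\hat\theta-\theta|\ge C_1\sqrt{y/N}\big)\le e^{-4y},\qquad\operatorname{Var}\hat\theta\le\frac{C_1^2}N,\qquad\mathbb E|\hat\theta-\theta|^4\le\frac C{N^2}.\tag{9}$$

**Screening.** All features start active. Phase $t=0,1,\dots$ has three steps.

1. Each agent $k$ with $n\ge1$ active features announces $n$ and draws two independent uniform unit vectors on those features. It broadcasts each projection with $N=\lceil2^t\ell_kn/\rho^2\rceil$. Agent 1 skips this step in phase 0.
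2. An active feature is *flagged* if some broadcast by another agent $k$ gives $|\hat\theta|\ge\vartheta:=C_1\sqrt{\ell_k/N}$. Active features that are not flagged are discarded. In phase 0, only agent 1 discards.
3. If $2^t\ell_k\ge\lambda$, agent $k$ *promotes* its remaining active features, which then cease to be active. An agent left with no active features says so once.

Screening ends after $O(1+\ln\lambda)$ phases.

**Estimation.** Each promoted feature $i$ is named and broadcast with $N=\lceil C_1^2\lambda/\rho^2\rceil$. For each cross pair $\{i,j\}$, the owner of $j$ rounds $\hat\theta$ toward zero to a multiple of $\rho$. It publishes the pair and the value if the result is nonzero. If both endpoints are promoted, only the broadcast of the smaller index is used. All unpublished entries of $\widehat{\mathbf A}$ are zero.

**Error analysis.** Call a pair *lost* if neither endpoint is promoted. Fix a pair with covariance $a\ne0$. If it is lost, then in some phase both endpoints are active and one of them, say $j$, is discarded. The owner of the other endpoint broadcasts in that phase.

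A uniform unit vector in $\mathbb R^n$ satisfies $\mathbb P(|u_1|\le y)\le y\sqrt n$. Hence each of the two projections has $\mathbb P(|\theta|\le y)\le y\sqrt n/|a|$. Since $\operatorname{Var}\hat\theta\le\vartheta^2$, Chebyshev's inequality shows that one projection fails to flag $j$ with probability at most
$$\mathbb E\Big[1\wedge\frac{4\vartheta^2}{\theta^2}\Big]\le\frac{4\vartheta\sqrt n}{|a|}\le\frac{4C_1\rho\,2^{-t/2}}{|a|}.$$
Given the past, the two projections fail independently. Summing over phases and endpoints, the pair is lost with probability at most $C\rho^2/a^2$. Lost pairs therefore contribute at most $Cs\rho^2$ to the expected squared error.

By (9), each nonzero entry that is estimated contributes $O(\rho^2)$. A zero entry is published with probability at most $d^{-4}$. By Cauchy–Schwarz and (9), it contributes $O(\rho^2/d^2)$. The total is $O((s+1)\rho^2)$.

**Communication analysis.** Phase 0 costs each agent $k\ge2$ at most $Cd_k\ell_k/\rho^2$ expected bits. A feature that survives phase $t$ either takes part in phase $t+1$ or is promoted. In both cases, its owner pays a further $O((2^t\ell_k\wedge\lambda)/\rho^2)$ bits. For any one feature, these charges sum to $O(\lambda/\rho^2)$. We use this bound for the at most $s_k$ features that belong to a nonzero pair.

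Any other feature has $\theta=0$ in every broadcast by another agent. By (9), it is flagged in a phase with conditional probability at most $\frac14\sum_{l\ne k}q_l$. It therefore survives phase $t$ with probability at most $4^{-t}\pi_k$, where $\pi_1=1-q_1$ and $\pi_k=1$ for $k\ge2$. Its expected charge is $O(\pi_k\ell_k/\rho^2)$.

We have $q_k\le1/2$ for $k\ge2$, and $1-q_1\le\ln(1/q_1)$. Hence $\pi_k\ell_k\le3\ln(1/q_k)$ for all $k$.

Finally, publishing an entry takes $O(\lambda+|\hat\theta|/\rho)$ bits. In expectation, this costs agent $k$ at most $Cs_k\lambda/\rho^2$ bits for nonzero entries and $O(1)$ bits for all zero entries together. Adding the terms proves the theorem. $\square$

## 7 Conclusion

The interactive cost of sparse covariance estimation depends on the split of the features through its entropy. This dependence comes from a Kraft inequality for the information that the agents reveal per feature, and it is not visible to two coalitions.

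We counted expected bits and did not optimize constants. The lower bounds hold for every sample size. With $q_k=d_k/d$, the scheme uses $O(d\ln d/\rho^2)$ samples, far more than a centralized estimator needs. The cost with fewer samples, and the range $s>\bar d$, are not settled here.

## Appendix A: Proofs Deferred from Section 5.1

### A.1 Making the Bits Fair

Suppose that, given the board, the next bit is $1$ with probability $p$ under $P_0$. Its writer draws $U$ uniformly from $[0,p)$ if the bit is $1$, and from $[p,1)$ otherwise. It then writes binary digits of $U$ until they determine the bit. Under $P_0$, the variable $U$ is uniform given the board, so every digit is fair.

Each alternative gives every agent the same marginal law as $P_0$. By the product structure of protocols, a board of probability zero under $P_0$ has probability zero under each alternative. The construction is therefore well defined, and ends almost surely, under all hypotheses.

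The new board is a randomized function of the old one, so it reveals no additional information. Cut the protocol off after $T$ digits, accepting if it has not finished, and pad shorter runs with fair coins. There are finitely many hypotheses, so a large $T$ changes all error probabilities by an arbitrarily small amount.

### A.2 Proof of Lemma 5.1

Define
$$\tau(x)=\min\{t:f_t(x)>e^b\},\qquad f^\circ_t(x)=f_{t\wedge\tau(x)}(x),\qquad\nu=\min\Big\{t:\int f^\circ_t>2\Big\},$$
with $\min\emptyset=\infty$. Put $F_t=f^\circ_{t\wedge\nu}$ and $\mathcal S=\{\tau\wedge\nu\le T\}$. The $F_t(x)$ are stopped martingales, and $F=f_T$ outside $\mathcal S$. Since the factors at most double in one step, $F\le2e^b$ and $\int F\le4$.

Both $F$ and $f_T$ are probability densities with respect to $Q\otimes\gamma$. They agree outside $\mathcal S$, so they give $\mathcal S$ the same mass.

Let $\kappa=P_0(\tau\le T)$. By optional stopping, this event has $(Q\otimes\gamma)$-probability at most $e^{-b}\kappa$. Data processing gives
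$$I\ge\kappa b+(1-\kappa)\ln(1-\kappa)\ge\kappa(b-1).$$

The law $P^\circ$ with density $f^\circ_T$ agrees with $P_0$ outside $\{\tau\le T\}$, so their total variation distance is at most $\kappa$. Optional stopping also gives $P^\circ(\nu\le T)\ge2P_0(\nu\le T)$. Hence $P_0(\nu\le T)\le\kappa$, and
$$P_0(\mathcal S)\le2\kappa\le\frac{2I}{b-1}.\qquad\square$$
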